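\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algpseudocode}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\title{A Globally Convergent Power Method for Stable and Unstable\\ Tensor $Z$-eigenpairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shifted symmetric higher-order power method is globally convergent, but only stable $Z$-eigenpairs attract it. We remove this restriction, at the same cost per step, by applying a depth-one extrapolation with a parameter greater than one at every second step. Our results hold for every real symmetric tensor of order at least three, with any shift at least four times the Kolda--Mayo bound. With a dynamic choice of the parameter, the method converges to a real eigenpair from every starting vector. Moreover, every real eigenvalue is obtained from an open set of starting vectors, and every isolated eigenvector is attracting, even if it is unstable or degenerate. An explicit static rule gives a single continuous iteration that converges to an eigenpair from almost every starting vector and is attracted by every nondegenerate eigenpair. We also prove that restarted depth-one Anderson acceleration converges locally to every nondegenerate eigenpair, and we establish its exact worst-case convergence factor for nonsingular symmetric linear problems.
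\end{abstract}

\section{Introduction}\label{sec:intro}

Tensor eigenvalue problems arise in latent variable models, diffusion imaging and the spectral theory of hypergraphs. Let $\A\in\R^{[m,n]}$ be a real symmetric tensor of order $m\ge3$ and dimension $n\ge2$.\begin{definition}[\cite{Lim,Qi}]
A $Z$-eigenpair of $\A$ is a pair $(\lambda,x)\in\R\times\R^n$ with $\A x^{m-1}=\lambda x$ and $\|x\|=1$, where
$(\A x^{m-1})_i=\sum a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}$.
\end{definition}

The eigenvectors are the critical points of $\lambda(x)=\A x^m$ on the unit sphere $\Sigma$. We denote their set by $\E$. An eigenpair is \emph{stable} if the Hessian of $\lambda$ on $\Sigma$ is definite there, \emph{unstable} if it is indefinite, and \emph{nondegenerate} if it is invertible.

The standard solver is the shifted symmetric higher-order power method (S-SHOPM) of Kolda and Mayo \cite{KM11},
\begin{equation}\label{eq:sshopm}
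x_{k+1}=\phi(x_k),\qquad \phi(x)=\frac{\A x^{m-1}+\alpha x}{\|\A x^{m-1}+\alpha x\|}.
\end{equation}
It increases $\lambda$ monotonically if the shift $\alpha$ exceeds
\[
\beta(\A)=(m-1)\max_{x\in\Sigma}\|\A x^{m-2}\|.
\]
Monotonicity gives global convergence, but it also prevents unstable eigenpairs from being attracting. These can be the great majority of all eigenpairs, as in subsection \ref{subsec:diag}.

Pollock and Shroff \cite{PS} accelerated the S-SHOPM by combining two consecutive updates with weights $1-\gamma$ and $\gamma$, where $-1<\gamma\le0$. They determined the best local rate at stable eigenpairs. They also reported preliminary tests in which Anderson acceleration converged to unstable eigenpairs, and they left this behavior and global convergence for future work. This raises the question of whether extrapolation can make the whole real spectrum accessible to the power method without giving up global convergence.

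The main contribution of this paper is an affirmative answer. We alternate a plain step with an extrapolated step that has $\gamma>1$. Each step uses one tensor-vector product and $O(n)$ further work and storage. For every symmetric $\A$ and every positive $\alpha\ge4\beta(\A)$ we prove the following.
\begin{itemize}
\item With an explicit formula for $\gamma$, and no line search or switching, the iteration converges to an eigenpair from almost every start, and every nondegenerate eigenpair is attracting. A second formula also covers degenerate eigenpairs, but its global convergence requires a parameter to exceed a threshold that depends on $\A$ (theorem \ref{thm:main}).
\item If that parameter is set dynamically, the iteration converges to an eigenpair from \emph{every} start. \emph{Every} real eigenvalue is obtained from an open set of starts, and every isolated eigenvector is attracting (theorem \ref{thm:dyn}).
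\item If $\gamma$ is Anderson's least squares coefficient, the iteration converges locally to every nondegenerate eigenpair (theorem \ref{thm:aa} and corollary \ref{cor:aa}).
\end{itemize}

Other ways to reach unstable eigenpairs are known. Semidefinite relaxations \cite{CDN} and homotopy continuation \cite{CHZ} compute whole spectra, at a cost that confines them to small tensors. The Newton correction methods of \cite{JWN} converge quadratically near every nondegenerate eigenpair. They solve a linear system at each step, and their guarantee is local. The dynamical systems of \cite{BG} find unstable eigenpairs in experiments. To our knowledge, no power-type iteration has previously been proved both to converge globally and to be attracted by all nondegenerate eigenpairs.

The local mechanism that we use has precedents. A forward gradient step followed by a backward one approximates descent on the squared gradient norm. Shugart and Altschuler \cite{SA} exploit this for min-max problems, and consensus optimization \cite{MNG} mixes that descent direction with the original vector field. Minimizing the gradient norm is also a classical way to look for saddle points \cite{MK}. Its known defect is that it often stops at points where the gradient does not vanish \cite{DW}. Our main new observation is that shortening the backward step by a suitable power of the residual makes \emph{all} such false solutions unstable, while the eigenvectors remain attracting. One of the two powers that we use, the square root, is familiar from regularized Newton methods \cite{Mi}.

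Convergence proofs for Anderson acceleration \cite{An} usually assume a contraction \cite{TK,QLD}; see \cite{PR} for residual bounds without that assumption, and \cite{LZ} for recent work on the windowed method. The restarted depth-one method was analyzed for two-dimensional linear problems, including noncontractive ones, in \cite{BKNR}. Krzysik, De Sterck and Smith \cite{KDS} computed its worst-case factor for symmetric linear problems, relying in part on a conjecture. Theorem \ref{thm:aa} establishes the factor unconditionally and extends the upper bound to nonlinear maps.

Section \ref{sec:bg} collects background results. In section \ref{sec:extrap} we state the method and analyze it with static parameters. Section \ref{sec:dyn} treats dynamic parameters, including Anderson's. Section \ref{sec:ex} gives examples that show the scope and the limits of the results.

\section{Background theory}\label{sec:bg}

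We write $d$ for geodesic distance on $\Sigma$, and $\nabla$ and $\nabla^2$ for the gradient and Hessian on $\Sigma$. Null sets refer to surface measure. Unless stated otherwise, $\alpha>0$ and $\alpha\ge4\beta(\A)$.

\subsection{Fixed point theory}

Eigenvectors need not be isolated, so we use the following notion of attraction.

\begin{definition}
An iteration \emph{captures} $x_*\in\E$ if, for each neighborhood $V$ of $x_*$, every orbit that starts sufficiently close to $x_*$ remains in $V$ and converges to an eigenvector with eigenvalue $\lambda(x_*)$.
\end{definition}

For an isolated eigenvector this is asymptotic stability. The next result is a consequence of the center-stable manifold theorem.

\begin{theorem}[{\cite[Theorem III.7]{Sh}}]\label{thm:csm}
Let $y$ be a fixed point of a $C^1$ local diffeomorphism whose derivative at $y$ has an eigenvalue of modulus greater than one. Then $y$ has a neighborhood $V$ such that the points whose forward orbits remain in $V$ form a null set.
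\end{theorem}

We call a set or function \emph{definable} if it is globally subanalytic \cite{DM}. Analytic functions on $\Sigma$ are definable. The class is closed under algebraic operations, rational powers, differentiation and first-order definitions. By definable choice and cell decomposition, a definable subset of $\Sigma\times(0,1)$ with points of arbitrarily small second coordinate contains the graph of a $C^1$ curve $y(\tau)$, $0<\tau<\tau_0$.

\begin{theorem}[{\L}ojasiewicz inequality, \cite{Ku}]\label{thm:loj}
Let $F$ be a definable $C^1$ function on an open subset of $\Sigma$, and let $a\in\R$. There are $C,\delta>0$ and $\vartheta\in(\frac12,1)$ such that $|F-a|^\vartheta\le C\|\nabla F\|$ wherever $|F-a|<\delta$.
\end{theorem}

\subsection{A variational form of the S-SHOPM}

Define
\[
h(x)=\frac1m\log(\alpha+\lambda(x)),\qquad\text{so that}\qquad
\nabla h(x)=\frac{\A x^{m-1}-\lambda(x)x}{\alpha+\lambda(x)},
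\]
and let $T_t(x)$ be the normalization of $x+t\nabla h(x)$. Then $\phi=T_1$ on $\Sigma$. With $P=I-xx^T$ we have
\begin{equation}\label{eq:hess}
\nabla^2h(x)=\frac{P\big((m-1)\A x^{m-2}-\lambda(x) I\big)P}{\alpha+\lambda(x)}-m\,\nabla h\,\nabla h^T .
\end{equation}
At $x_*\in\E$ let $H=\nabla^2h(x_*)$, acting on $x_*^\perp$. The derivative of $T_t$ there is $I+tH$. We write $\sigma$ for the smallest singular value of $H$, so $x_*$ is nondegenerate exactly when $\sigma>0$.

\begin{lemma}\label{lem:bounds}
Let primes denote derivatives along a unit speed great circle, and let $\nu$ be a unit vector orthogonal to its plane. With $L=2m/3$,
\[
|h'|\le\frac3{7m}\le\frac17,\qquad |h''|\le\frac12,\qquad |h'''|\le L,\qquad |(\nu^T\nabla h)''|\le L .
\]
Moreover, $\nabla^2h$ is $Cm$-Lipschitz for an absolute constant $C$.
\end{lemma}

\begin{proof}
Along the circle, $\lambda$ and $\nu^T\A x^{m-1}$ are trigonometric polynomials of degree at most $m$, bounded by $\beta(\A)/(m-1)$. By Bernstein's inequality their $j$th derivatives, divided by $\alpha+\lambda$, are bounded by $m^ja$. Here $a=1/(4m-5)$, so $a\le1/7$ and $ma\le3/7$. The quotient rule gives $|h'|\le a$ and $|h''|\le m(a+a^2)\le24/49$. It bounds the other two quantities by $m^2(a+3a^2+2a^3)\le216m/343<L$. The last claim follows in the same way from \eqref{eq:hess}.
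\end{proof}

Let $c(x,y)=-\log x^Ty$ for $x,y\in\Sigma$ with $x^Ty>0$. This function is known as a cost in convex geometry \cite{Ol}.

\begin{lemma}\label{lem:var}
For $|t|\le1$, the map $T_t$ is an analytic diffeomorphism of $\Sigma$. If $y=T_t(x)$, then for all $z\in\Sigma$ with $z^Ty>0$,
\begin{equation}\label{eq:var}
th(z)+c(z,y)\ge th(x)+c(x,y)+\tfrac14d(z,x)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $y$. We have $\nabla_zc=z-y/(z^Ty)$ and $\nabla_z^2c=I+\nabla_zc\,\nabla_zc^T$. Hence $th+c(\cdot,y)$ has Hessian at least $\frac12I$ on the open hemisphere around $y$, and it tends to infinity at the boundary. It therefore has exactly one critical point $x$, and \eqref{eq:var} holds there. This point depends analytically on $y$ by the implicit function theorem. The equation for it is $y/(x^Ty)=x+t\nabla h(x)$, that is, $y=T_t(x)$.
\end{proof}

For $y=\phi(x)$ we now define
\[
U(y)=h(x)+c(x,y)=\min_z\,[h(z)+c(z,y)],\qquad W(y)=h(y)-U(y),\qquad \theta=d(x,y).
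\]
Both $U$ and $W$ are analytic on $\Sigma$. Differentiating the minimum gives
\begin{equation}\label{eq:gradU}
\nabla U(y)=y-\frac{x}{x^Ty},\qquad \|\nabla U(y)\|=\tan\theta=\|\nabla h(x)\|.
\end{equation}
Thus $\nabla U(y)$ is the parallel transport of $\nabla h(x)$ along the arc from $x$ to $y$. We also have
\begin{equation}\label{eq:W}
\tfrac14\theta^2\le W(y)\le\tan^2\theta,\qquad \|\nabla W(y)\|\le\tfrac12\theta .
\end{equation}
The first inequality is \eqref{eq:var} with $z=y$. The second follows from $h(y)-h(x)\le\theta\tan\theta+\theta^2/4$ and $c(x,y)\ge\theta^2/2$. The third follows from $\|\nabla^2h\|\le\frac12$. So $W$ is comparable to the squared residual, and it vanishes exactly on $\E$.

\section{Extrapolation method}\label{sec:extrap}

One cycle of the alternately extrapolated S-SHOPM consists of a plain step and an extrapolated step of the form used in \cite{PS}.

\begin{algorithm}[AE-SHOPM]\label{alg:ae}
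Given $\A$, $\alpha$, $q\in\{\frac14,\frac12\}$, $\kappa>0$ and $x_0\in\Sigma$
\begin{algorithmic}[1]
\For{$k=0,1,\dots$}
\State $v\gets\A x_k^{m-1}+\alpha x_k$, \quad $y_k\gets v/\|v\|$
\State $v'\gets\A y_k^{m-1}+\alpha y_k$, \quad $D\gets y_k^Tv'$
\State $W_k\gets\frac1m\log\big(D/x_k^Tv\big)+\log x_k^Ty_k$
\State $b\gets\kappa W_k^q$, \quad $\gamma\gets(2+b)D/\big((2+b)D-\|v\|\big)$
\State $u\gets(1-\gamma)v'+\gamma v$, \quad $x_{k+1}\gets u/\|u\|$
\EndFor
\end{algorithmic}
\end{algorithm}

Note that $W_k=W(y_k)\ge0$. Since $D\ge\frac78\alpha$ and $\|v\|\le\frac98\alpha$, the parameter $\gamma$ is well defined and exceeds one. At an eigenvector it equals two.

\subsection{Fixed-point formulation}

Substituting $v'=D(y_k+\nabla h(y_k))$ in line 6 shows that $y_{k+1}=\Theta(y_k)$, where
\[
\Theta(y)=\phi\big(T_{-s}(y)\big),\qquad s=\frac1{1+b},\qquad b=\kappa W(y)^q .
\]
The map $\Theta$ is continuous on $\Sigma$, analytic off $\E$, and fixes every point of $\E$. Since $\phi$ is a diffeomorphism that fixes $\E$, it suffices to prove our claims for the sequence $y_k$. We will use the merit function
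\begin{equation}\label{eq:Phi}
\Phi=U-\frac{W^{1-q}}{(1-q)\kappa}.
\end{equation}
Put $\epsilon=1-s=b/(1+b)$. Off $\E$ we have
\begin{equation}\label{eq:gradPhi}
\nabla\Phi=\nabla U-\frac{\nabla W}b,\qquad \epsilon\nabla\Phi=\nabla U-s\nabla h .
\end{equation}
The next argument is in the spirit of difference-of-convex programming \cite{PL}.

\begin{lemma}\label{lem:ascent}
Let $y\notin\E$ and $y^+=\Theta(y)$. With $b$, $\epsilon$ and $\nabla\Phi$ evaluated at $y$,
\begin{equation}\label{eq:ascent}
\begin{split}
\Phi(y^+)-\Phi(y)&\ge U(y^+)-U(y)-\frac{W(y^+)-W(y)}b\\
&\ge\max\Big\{\tfrac14\|\nabla\Phi\|\,d(y,y^+),\ \tfrac{\epsilon}{16}\|\nabla\Phi\|^2\Big\}.
\end{split}
\end{equation}
Moreover, $y^+=y$ if and only if $\nabla\Phi(y)=0$.
\end{lemma}

\begin{proof}
The first inequality is the concavity of $W\mapsto W^{1-q}$. Let $x=\phi^{-1}(y)$, $x^+=T_{-s}(y)$, $d_x=d(x,x^+)$ and $d_y=d(y,y^+)$. Applying \eqref{eq:var} with $t=1$ and with $t=-s$ gives
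\begin{align*}
h(x^+)+c(x^+,y)&\ge U(y)+\tfrac14d_x^2,\\
-sh(y^+)+c(x^+,y^+)&\ge-sh(y)+c(x^+,y)+\tfrac14d_y^2 .
\end{align*}
Add these, and use $U-sh=\epsilon(U-W/b)$ with $b$ held fixed. The middle expression in \eqref{eq:ascent} is then at least $(d_x^2+d_y^2)/(4\epsilon)$.

The points $x$ and $x^+$ are the normalizations of $y-\nabla U(y)$ and $y-s\nabla h(y)$. These two vectors lie in the tangent plane at $y$, within distance $1/7$ of $y$, and they differ by $\epsilon\nabla\Phi$. Hence $\frac12\epsilon\|\nabla\Phi\|\le d_x\le\epsilon\|\nabla\Phi\|$. The remaining claims follow.
\end{proof}

We call a critical point of $\Phi$ in $\Sigma\setminus\E$ \emph{spurious}. The fixed points of $\Theta$ are the eigenvectors and the spurious points.

\begin{prop}\label{prop:conv}
Every orbit of $\Theta$ converges to a fixed point. If $q=\frac12$, then for every $\kappa>0$ each eigenvector is a local maximizer of $\Phi$ and is captured.
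\end{prop}

\begin{proof}
We follow the scheme of \cite{AMA}. Write $\Phi_k=\Phi(y_k)$. Suppose that $y_k\notin\E$, $\Phi_k<a$, $\Phi_{k+1}\le a$ and $(a-\Phi_k)^\vartheta\le C\|\nabla\Phi(y_k)\|$. Then \eqref{eq:ascent} and concavity give
\begin{equation}\label{eq:length}
d(y_k,y_{k+1})\le\frac{4C}{1-\vartheta}\Big[(a-\Phi_k)^{1-\vartheta}-(a-\Phi_{k+1})^{1-\vartheta}\Big].
\end{equation}
If no $y_k$ is a fixed point, then $\Phi_k$ increases strictly to a limit $a$. Theorem \ref{thm:loj}, applied to $\Phi$ on $\Sigma\setminus\E$, gives \eqref{eq:length} for all large $k$. So the orbit has finite length, and its limit is fixed by continuity.

Now let $q=\frac12$, $x_*\in\E$ and $a=U(x_*)=h(x_*)$. Theorem \ref{thm:loj} for $U$, together with \eqref{eq:gradU} and \eqref{eq:W}, gives $|U-a|\le CW^{1/(2\vartheta)}$ near $x_*$. As $\vartheta<1$, there is a ball $B$ around $x_*$ on which
\[
\Phi\le a-\sqrt W/\kappa,\qquad\text{and}\qquad h=a\ \text{ on }B\cap\E .
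\]
Shrink $B$ so that the {\L}ojasiewicz inequality for $\Phi$ at level $a$ holds on $B\setminus\E$. Then $B$ contains no spurious point.

Take any small closed ball $B'\subset B$ around $x_*$ with $\Theta(B')\subset B$. If $y_0,\dots,y_k\in B'$, then summing \eqref{eq:length} bounds $d(y_0,y_{k+1})$ by a constant times $(a-\Phi_0)^{1-\vartheta}$. This tends to zero as $y_0\to x_*$. By induction, orbits that start close enough to $x_*$ remain in $B'$. Their limits lie in $B\cap\E$, and so have eigenvalue $\lambda(x_*)$.
\end{proof}

\subsection{Spurious fixed points}

The key fact is that the spurious points are not local maximizers of $\Phi$, even to second order.

\begin{prop}\label{prop:saddle}
The Hessian $\nabla^2\Phi$ has a positive eigenvalue at every spurious point in each of the following cases:
\begin{itemize}
\item[(a)] $q=\frac12$ and $\kappa\ge\kappa_0$, for some $\kappa_0$ that depends on $\A$ and $\alpha$;
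\item[(b)] $q=\frac14$ and $\kappa\ge3\sqrt m$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Put $\tau=1/\kappa$ and $R=2\sqrt W$, so that $\Phi=U-\tau R$. Consider the definable set of pairs $(y,\tau)$ with
\[
y\notin\E,\qquad \nabla U=\tau\nabla R,\qquad \nabla^2U-\tau\nabla^2R\preceq0 .
\]
If the claim fails, this set contains the graph of a $C^1$ curve $y(\tau)$, $0<\tau<\tau_0$. By \eqref{eq:W} we have $\|\nabla R\|\le1$, so $\tan\theta\le\tau$ on the curve. Thus $R(y(\tau))$ is positive and tends to zero as $\tau\to0$. Its derivative must therefore be positive at some $\tau$. Differentiating $\nabla U=\tau\nabla R$ along the curve gives $(\nabla^2U-\tau\nabla^2R)\dot y=\nabla R$. At that $\tau$,
\[
\dot y^T(\nabla^2U-\tau\nabla^2R)\dot y=\frac{d}{d\tau}R(y(\tau))>0,
\]
which is a contradiction.

(b) Let $y$ be spurious and $x=\phi^{-1}(y)$. We differentiate along the great circle from $x$ to $y$, with unit tangent $e$. By \eqref{eq:gradU} and \eqref{eq:gradPhi},
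\[
\nabla h(x)=\tan\theta\,e,\qquad \nabla h(y)=(1+b)\tan\theta\,e,\qquad W'(y)=b\tan\theta .
\]
So the mean of $h''$ over the arc is $\bar b=b\tan\theta/\theta$, and $b\le\bar b\le\frac12$. By lemma \ref{lem:bounds}, both $h''(x)$ and $h''(y)$ are within $L\theta/2$ of $\bar b$. Each normal component $\nu^T\nabla h$ vanishes at both ends of the arc. Hence the part $\zeta$ of $\nabla^2h(x)e$ orthogonal to $e$ satisfies $\|\zeta\|\le L\theta/2$. Lemma \ref{lem:bounds} and \eqref{eq:W} also give
\begin{equation}\label{eq:small}
L\theta\le\tfrac27,\qquad \bar b-b\le\tfrac12b\theta^2\le\tfrac1{28}\theta,\qquad b^2=\kappa^2\sqrt W\ge\tfrac92m\theta .
\end{equation}
In particular, $L\theta\le\frac4{27}b^2<b$.

Let $S=\sec^2\theta$. The Hessian of $h+c(\cdot,y)$ at $x$ is
\[
Q=\nabla^2h(x)+I+\tan^2\theta\,ee^T\succeq\tfrac12I .
\]
As $y$ moves along the circle, the second derivative of $c(x,y)$ is $S$, and the derivative of $\nabla_xc$ is $-Se$. Differentiating the minimum that defines $U$ twice therefore gives $U''(y)=S-S^2e^TQ^{-1}e$. By the Schur complement formula, $e^TQ^{-1}e=1/(S+\eta)$ with
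\[
\eta\ge h''(x)-2\|\zeta\|^2\ge b-L\theta>0 .
\]
Consequently
\[
U''(y)=\frac{S\eta}{S+\eta}\ge\frac\eta{1+\eta}\ge\frac{b-L\theta}{1+b}.
\]
Now differentiate $\Phi'=U'-W'/b$, using $b'=bW'/(4W)$. Together with $W\le\tan^2\theta$ and \eqref{eq:small}, this yields
\begin{align*}
b\,\Phi''(y)&=(1+b)U''(y)-h''(y)+\frac{b^2\tan^2\theta}{4W}\\
&\ge(b-L\theta)-\Big(\bar b+\frac{L\theta}2\Big)+\frac{b^2}4
\ \ge\ \frac98m\theta-m\theta-\frac\theta{28}>0 .\qedhere
\end{align*}
\end{proof}

\subsection{The Jacobian of the iteration}

\begin{lemma}\label{lem:jac}
(a) At $x_*\in\E$ the map $\Theta$ is differentiable, with $D\Theta(x_*)=I-H^2$. This matrix is invertible, and it is the limit of $D\Theta(y)$ as $y\to x_*$ in $\Sigma\setminus\E$.

(b) At a spurious point, $D\Theta$ is invertible and equals $I+\epsilon G\nabla^2\Phi$ with $G$ symmetric positive definite.
\end{lemma}

\begin{proof}
(a) We have $s\to1$ as $y\to x_*$, and $\nabla h(x_*)=0$. So the derivative is $(I+H)(I-H)$, which is invertible because $\|H\|\le\frac12$. Off $\E$, the variation of $s$ contributes a term of order $\|\nabla s\|\|\nabla h\|$ to $D\Theta$. By \eqref{eq:gradU} and \eqref{eq:W} this term is $O(W^q)$.

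(b) Let $y$ be spurious and $x=\phi^{-1}(y)$. Let $Q\succ0$ be the Hessian of $h+c(\cdot,y)$ at $x$, and let $N:y^\perp\to x^\perp$ be the derivative of $\nabla_xc$ with respect to $y$. Differentiating $\nabla h(x)+\nabla_xc(x,\phi(x))=0$ gives $Q+N\,D\phi=0$. So $N$ is invertible, and
\[
\nabla^2U=\nabla_y^2c-G^{-1},\qquad\text{where }G=N^{-1}QN^{-T}\succ0 .
\]
The point $x^+=T_{-s}(y)$ is determined by $\nabla_yc(x^+,y)=s\nabla h(y)$, and at the spurious point $x^+=x$. Differentiating this equation and composing with $D\phi=-N^{-1}Q$ gives
\[
D\Theta=G\big(\nabla_y^2c-s\nabla^2h-\nabla h\,\nabla s^T\big).
\]
At a spurious point $\nabla W=\epsilon\nabla h$, so $\nabla s$ is a negative multiple of $\nabla h$. The matrix in parentheses is therefore at least $\frac12I$. Differentiating the second identity in \eqref{eq:gradPhi} shows that it equals $G^{-1}+\epsilon\nabla^2\Phi$.
\end{proof}

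\subsection{Convergence to stable and unstable eigenpairs}

\begin{theorem}\label{thm:main}
Let $\A\in\R^{[m,n]}$ be symmetric with $m\ge3$, and let $\alpha>0$ satisfy $\alpha\ge4\beta(\A)$. The AE-SHOPM has the following properties.
\begin{itemize}
\item[(a)] Let $q=\frac12$. For every $\kappa>0$, every eigenvector is captured. For $\kappa\ge\kappa_0(\A,\alpha)$, the iterates converge to an eigenvector for almost every $x_0$.
\item[(b)] Let $q=\frac14$ and $\kappa\ge3\sqrt m$. The iterates converge to an eigenvector for almost every $x_0$. Every nondegenerate eigenvector $x_*$ is captured, and it attracts all $x_0$ with $d(x_0,x_*)\le c_0\sigma^2/\kappa^2$. Here $c_0>0$ is an absolute constant.
\item[(c)] In both cases, convergence to a nondegenerate eigenvector is linear, with asymptotic factor at most $1-\sigma^2$ per cycle.
\end{itemize}
\end{theorem}

\begin{proof}
The first claim of (a) is in proposition \ref{prop:conv}. At a nondegenerate eigenvector, $\|D\Theta\|=1-\sigma^2<1$ by lemma \ref{lem:jac}. This proves (c) and the capture in (b).

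\emph{Convergence from almost every start.} By proposition \ref{prop:conv}, we must show that the points whose orbits converge to spurious points form a null set. We argue as in \cite{Lee}. At a spurious point, $G\nabla^2\Phi$ is similar to $G^{1/2}\nabla^2\Phi\,G^{1/2}$, which has a positive eigenvalue by proposition \ref{prop:saddle}. So theorem \ref{thm:csm} applies there. Countably many of the resulting neighborhoods cover all spurious points. Hence there is one null set that is met by every orbit converging to a spurious point. Such an orbit never meets $\E$.

Each component of $\Sigma\setminus\E$ has a boundary point in $\E$. By lemma \ref{lem:jac}(a), the analytic function $\det D\Theta$ is not identically zero on any component. So $\Theta$ is a local diffeomorphism almost everywhere on $\Sigma\setminus\E$, and preimages in $\Sigma\setminus\E$ of null sets are null. Taking the union of the iterated preimages proves the claim.

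\emph{The radius in (b).} All constants in this step are absolute. The vector $\nabla W(y)$ is the integral of the parallel transport of $\nabla^2h\,e$ over the arc from $x$ to $y$. Since $\nabla^2h$ is $Cm$-Lipschitz, there is a closed ball $B$ of radius $c_1\sigma/m$ around $x_*$ that contains no other eigenvector, and on which $\|\nabla W\|\ge\sigma\theta/2$.

Suppose that $y\in B\setminus\E$ and $b\le c_2\sigma$, with $c_2$ small. Then $\|\nabla\Phi\|\ge\sigma\theta/(4b)$. By \eqref{eq:W}, the norms of $\nabla U$ and $\nabla h$ agree everywhere up to a factor of two, and $\|\nabla h\|$ is $\frac12$-Lipschitz. Hence $d(y,y^+)\le C\theta$ and $|U(y^+)-U(y)|\le C\theta\,d(y,y^+)$. The second inequality of \eqref{eq:ascent} now gives
\[
W(y)-W(y^+)\ge\Big(\frac\sigma{16}-Cb\Big)\theta\,d(y,y^+)\ge\frac{\sigma\theta}{32}\,d(y,y^+),
\]
and so $\sqrt{W(y)}-\sqrt{W(y^+)}\ge c_3\sigma\,d(y,y^+)$.

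If $d(x_0,x_*)\le c_0\sigma^2/\kappa^2$, then $\sqrt{W_0}\le c_0\sigma^2/\kappa^2$, and initially $b\le\sqrt{c_0}\,\sigma$. For small $c_0$, induction shows that $b$ never increases and that the orbit has length at most $c_0\sigma/(c_3\kappa^2)$. The orbit therefore stays in $B$. Its limit is not spurious, by the lower bound on $\|\nabla\Phi\|$, so the limit is $x_*$.
\end{proof}

\begin{remark}
The Jacobian $I-H^2$ is symmetric and positive definite, whatever the signature of $H$. The eigenvalue calculation of \cite{PS} can thus be applied to extrapolation between successive cycles. With their optimal parameter, the local factor at a nondegenerate eigenpair improves from $\rho=1-\sigma^2$ to $1-\sqrt{1-\rho}=1-\sigma$.
\end{remark}

\section{Dynamic parameter selection}\label{sec:dyn}

\subsection{Convergence from every starting vector}

The threshold $\kappa_0$ in theorem \ref{thm:main}(a) is not known in advance. The following rule makes it unnecessary and also removes the exceptional null set. It needs no further tensor-vector products, because $\nabla U(y_k)$ is given by \eqref{eq:gradU} and $\nabla h(y_k)=v'/D-y_k$.

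\begin{algorithm}[DAE-SHOPM]\label{alg:dae}
Run algorithm \ref{alg:ae} with $q=\frac12$ and initial value $\kappa=1$. After line 4, if $W_k>0$ and $\|\nabla\Phi(y_k)\|<\frac14\|\nabla U(y_k)\|$, replace $\kappa$ by $2\kappa$.
\end{algorithm}

\begin{theorem}\label{thm:dyn}
Let $\A\in\R^{[m,n]}$ be symmetric with $m\ge3$, and let $\alpha>0$ satisfy $\alpha\ge4\beta(\A)$. The DAE-SHOPM converges to an eigenvector from every $x_0\in\Sigma$, and it captures every eigenvector. Moreover, for an absolute constant $C$ and all $K\ge1$,
\[
\min_{k<K}\|\A x_k^{m-1}-\lambda(x_k)x_k\|\le C\alpha K^{-1/3}.
\]
\end{theorem}

\begin{proof}
For convergence and the residual bound we may assume that no $y_k$ lies in $\E$. Let $\kappa_k$ be the parameter used in line 5 of cycle $k$. Let $\Phi_k$ and $g_k$ be the corresponding values of $\Phi(y_k)$ and $\|\nabla\Phi(y_k)\|$.

If $\kappa$ is doubled, then $\|\nabla W\|/b<\frac54\|\nabla U\|$ before the doubling, and $\|\nabla W\|/b<\frac58\|\nabla U\|$ after it. In every cycle we therefore have
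\begin{equation}\label{eq:slope}
\sqrt{W_k}\le\|\nabla U(y_k)\|\le4g_k,\qquad \|\nabla W(y_k)\|\le5\kappa_k\sqrt{W_k}\,g_k .
\end{equation}
Increasing $\kappa$ increases $\Phi$, so the last expression in \eqref{eq:ascent} is still a lower bound for $\Phi_{k+1}-\Phi_k$. Since $\epsilon\ge\frac12\sqrt{W_k}$, it follows that $\Phi_{k+1}-\Phi_k\ge W_k^{3/2}/512$. All $\Phi_k$ lie in an interval of length one, because $\sqrt W\le\|\nabla U\|\le1/7$. Hence $\sum_kW_k^{3/2}\le512$, and \eqref{eq:gradU} and \eqref{eq:W} give the residual bound.

Let $a=\lim\Phi_k=\lim U(y_k)$. Apply theorem \ref{thm:loj} to $U$ at level $a$ and to $W$ at level $0$, with a common exponent $\vartheta$. For large $k$, \eqref{eq:slope} then gives
\[
|U(y_k)-a|\le Cg_k^{1/\vartheta},\qquad
\frac{\sqrt{W_k}}{\kappa_k}=W_k^{1-\vartheta}\,\frac{W_k^{\vartheta}}{\kappa_k\sqrt{W_k}}\le Cg_k^{3-2\vartheta},
\]
where $C$ may now depend on $\A$ but not on $k$. Both exponents exceed one, and $a-\Phi_k\to0$. So $(a-\Phi_k)^{\vartheta'}\le Cg_k$ for some $\vartheta'<1$, whether or not $\kappa_k$ is bounded. Thus \eqref{eq:length} holds with exponent $\vartheta'$, and the orbit converges. Its limit is in $\E$ because $W_k\to0$.

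Finally, near any eigenvector we have $\|\nabla W\|/\sqrt W\ge W^{\vartheta-1/2}/C\ge2\|\nabla U\|$. So the value $\kappa=1$ is never doubled there. By proposition \ref{prop:conv}, orbits of the static method with $\kappa=1$ that start close enough remain in this neighborhood. They coincide with orbits of the DAE-SHOPM, which proves capture.
\end{proof}

The proof of proposition \ref{prop:conv} shows that $\lambda$ is locally constant on the compact set $\E$, so there are finitely many real eigenvalues. Independent uniformly random starts of the DAE-SHOPM therefore find all of them after finitely many runs, with probability one.

\begin{remark}
The convergence and capture statements in theorems \ref{thm:main}(a) and \ref{thm:dyn} use only that $h$ is analytic with $\|\nabla h\|\le\frac17$ and $\|\nabla^2h\|\le\frac12$. With the steps written as $T_1$ and $T_{-s}$, they apply to the critical points of any analytic function on $\Sigma$, after scaling. This includes the generalized eigenproblems $\A x^{m-1}=\lambda\mathcal Bx^{m-1}$ of \cite{KM14}, with $\mathcal B$ positive definite.
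\end{remark}

\subsection{The Anderson parameter}

Restarted depth-one Anderson acceleration of a map $g$ also alternates plain and extrapolated steps. Cycle $k$ computes $y=g(x_k)$, $z=g(y)$, $w_k=y-x_k$ and $w_k'=z-y$. It chooses $\gamma$ to minimize the norm of $p_k=(1-\gamma)w_k'+\gamma w_k$, and sets
\begin{equation}\label{eq:aa}
x_{k+1}=(1-\gamma)z+\gamma y .
\end{equation}
For $g=\phi$ we also normalize $x_{k+1}$. The residual $w_k$ need not decrease. The quantity that contracts is the optimized residual $p_k$.

\begin{theorem}\label{thm:aa}
Let $g$ be $C^2$ near a fixed point $x_*$, and suppose that $J=Dg(x_*)$ is symmetric with eigenvalues $\mu_i\ne1$. Define
\begin{equation}\label{eq:rhoA}
\rho_A=\min_{\gamma\in\R}\max_i\big|\mu_i\big((1-\gamma)\mu_i+\gamma\big)\big|.
\end{equation}
\begin{itemize}
\item[(a)] With the convention $0/0=0$,
\[
\rho_A=\max_{i,j}\frac{|\mu_i\mu_j(\mu_i-\mu_j)|}{|\mu_i(1-\mu_i)|+|\mu_j(1-\mu_j)|}.
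\]
Also, $\rho_A<1$ whenever $|1-\mu_i|<\sqrt2$ for all $i$.
\item[(b)] If $\rho_A<1$, then \eqref{eq:aa} converges to $x_*$ from all sufficiently close starts, with $\limsup\|w_k\|^{1/k}\le\rho_A$.
\item[(c)] If $g$ is affine, the maximum of $\limsup\|w_k\|^{1/k}$ over all starts is exactly $\rho_A$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $a_i=\mu_i(1-\mu_i)$. For $\mu_i\ne0$, the $i$th term of \eqref{eq:rhoA} is at most $\rho$ on the interval with center $-\mu_i/(1-\mu_i)$ and radius $\rho/|a_i|$. Closed intervals have a common point if and only if they meet in pairs. This gives the formula. For the second claim take $\gamma=2$, which makes the $i$th term $|1-(1-\mu_i)^2|$.

(b) Near $x_*$, the norms of $x_k-x_*$, $w_k$ and $w_k'-w_k$ are comparable, because $I-J$ is invertible. So $\gamma$ is bounded, and Taylor expansion gives
\[
x_{k+1}-x_*=O(\|w_k\|),\qquad w_k'=Jw_k+O(\|w_k\|^2),\qquad w_{k+1}=Jp_k+O(\|w_k\|^2).
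\]
Compare the least squares parameter of cycle $k+1$ with a minimizer $\gamma_*$ of \eqref{eq:rhoA}. This gives
\begin{equation}\label{eq:contract}
\|p_{k+1}\|\le\big\|\big((1-\gamma_*)J+\gamma_*I\big)Jp_k\big\|+C\|w_k\|^2\le\rho_A\|p_k\|+C\|w_k\|^2 .
\end{equation}
Fix a small $\delta>0$. Once $\|w_k\|$ is small enough, the quantity $\|p_k\|+\delta\|w_k\|$ is multiplied in each cycle by at most $\rho_A+\delta(1+\|J\|)<1$. This proves local convergence, and letting $\delta\to0$ gives the rate.

(c) For affine $g$ the quadratic terms vanish, so \eqref{eq:contract} gives the upper bound. Suppose that $\rho_A>0$ is attained in (a) by the indices $1,2$. We work in the plane of the corresponding orthonormal eigenvectors. If $w_k=Jp$ with $p=(\xi_1,\xi_2)$, then $p_k$ is the projection of $Jp$ onto the direction $(a_2\xi_2,-a_1\xi_1)$. Hence
\[
\|p_k\|=\frac{|\mu_1\mu_2(\mu_1-\mu_2)\xi_1\xi_2|}{(a_1^2\xi_1^2+a_2^2\xi_2^2)^{1/2}}.
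\]
If $\xi_1^2:\xi_2^2=|a_2|:|a_1|$, this equals $\rho_A\|p\|$, and the squared components of $p_k$ are again in that ratio. Starting from $w_0=Jp$, every cycle therefore has factor $\rho_A$.
\end{proof}

\begin{corollary}\label{cor:aa}
Let $\A$ be symmetric and $\alpha>\frac{1+m/\sqrt2}{m-1}\,\beta(\A)$. For $m\ge7$ it suffices that $\alpha>\beta(\A)$. Then restarted depth-one Anderson acceleration of the S-SHOPM converges locally and linearly to every nondegenerate eigenpair.
\end{corollary}

\begin{proof}
Regard $\phi$ as a map on $\R^n$. Its Jacobian at $x_*$ is symmetric, vanishes on $x_*$, and equals $I+H$ on $x_*^\perp$. With $M=\beta(\A)/(m-1)$, formula \eqref{eq:hess} gives $\|H\|\le mM/(\alpha-M)<\sqrt2$. So $\rho_A<1$. Normalizing \eqref{eq:aa} changes $x_{k+1}$ by $O(\|w_k\|^2)$, which does not affect the proof of theorem \ref{thm:aa}(b).
\end{proof}

\section{Examples}\label{sec:ex}

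\subsection{Example 1: a diagonal tensor}\label{subsec:diag}

Let $\A x^3=\sum_ix_i^3$. Up to sign there are $2^n-1$ eigenvectors, namely the normalized indicator vectors of the nonempty subsets of $\{1,\dots,n\}$. For a subset of size $j$ we have $\lambda=j^{-1/2}$. By \eqref{eq:hess}, $H$ has $j-1$ eigenvalues equal to $\sigma=\lambda/(\alpha+\lambda)$ and $n-j$ equal to $-\sigma$. Only the $n+1$ eigenpairs with $j=1$ or $j=n$ are stable. All $2^n-1$ are attracting for the methods of this paper.

\subsection{Example 2: the limits of a continuous iteration}

Neither restriction in theorem \ref{thm:main}(b) can be removed for an iteration map that depends continuously on $(\A,x)$.

First, suppose that $\E$ is finite and that all its points are captured. Their basins are disjoint open sets, and there are at least two. They cannot cover the connected sphere, so convergence to an eigenvector must fail for some starts.

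Second, let $n=2$ and $\A_\delta x^m=x_1^{m-3}x_2^3+\delta x_1^{m-1}x_2$. For $\delta=0$ the point $(1,0)$ is an isolated degenerate eigenvector. For $\delta>0$ a fixed arc around it contains no eigenvector. If $(1,0)$ is captured for $\delta=0$, then some iterate of the map sends a small closed arc around it into its own interior. This remains true for small $\delta>0$, and then no orbit from that arc converges to an eigenvector. In particular, $\kappa_0$ in theorem \ref{thm:main}(a) must depend on $\A$. The DAE-SHOPM avoids both obstructions through its doubling rule.

\subsection{Example 3: Anderson acceleration without restarts}

Let $g(x)=\mu x$ on $\R^2$ with $\mu>1$, and apply depth-one Anderson acceleration at every step. Start from two points with residuals $w_0=(1,0)$ and $w_1=(1,\sqrt{\mu-1})$. By induction, the point of least norm on the line through $w_{k-1}$ and $w_k$ is $w_{k-1}$, and $w_{k+1}=\mu w_{k-1}$. After scaling, this gives divergence from pairs arbitrarily close to the fixed point, although $\rho_A=0$. The example does not use the usual initialization $x_1=g(x_0)$, and we do not settle the behavior of the unrestarted method with that initialization.

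\section{Conclusion}

Extrapolating every second step of the S-SHOPM with a parameter greater than one makes the unstable eigenpairs attracting. A residual-dependent correction of that parameter makes all spurious fixed points unstable. For symmetric tensors and shifts $\alpha\ge4\beta(\A)$, the dynamic version converges from every start and captures every real eigenvector. We also proved, for restarted depth-one Anderson acceleration at nondegenerate eigenpairs, the local convergence suggested by the experiments in \cite{PS}.

The basins of attraction can be small, so these results do not give an efficient enumeration of the spectrum. We have not tested the methods numerically. It remains open to estimate the volumes of the basins for typical tensors, and to combine the global guarantee with the Anderson rate in a single continuous iteration.

\begin{thebibliography}{99}\small
\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
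\bibitem{An} D. G. Anderson. Iterative procedures for nonlinear integral equations. \emph{J. ACM} 12, 1965.
\bibitem{BG} A. R. Benson, D. F. Gleich. Computing tensor $Z$-eigenvectors with dynamical systems. \emph{SIAM J. Matrix Anal. Appl.} 40, 2019.
\bibitem{BKNR} J. W. Both, K. Kumar, J. M. Nordbotten, F. A. Radu. Anderson accelerated fixed-stress splitting schemes for consolidation of unsaturated porous media. \emph{Comput. Math. Appl.} 77, 2019.
\bibitem{CHZ} L. Chen, L. Han, L. Zhou. Computing tensor eigenvalues via homotopy methods. \emph{SIAM J. Matrix Anal. Appl.} 37, 2016.
\bibitem{CDN} C.-F. Cui, Y.-H. Dai, J. Nie. All real eigenvalues of symmetric tensors. \emph{SIAM J. Matrix Anal. Appl.} 35, 2014.
\bibitem{DW} J. P. K. Doye, D. J. Wales. Saddle points and dynamics of Lennard-Jones clusters, solids, and supercooled liquids. \emph{J. Chem. Phys.} 116, 2002.
\bibitem{DM} L. van den Dries, C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996.
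\bibitem{JWN} A. Jaffe, R. Weiss, B. Nadler. Newton correction methods for computing real eigenpairs of symmetric tensors. \emph{SIAM J. Matrix Anal. Appl.} 39, 2018.
\bibitem{KM11} T. G. Kolda, J. R. Mayo. Shifted power method for computing tensor eigenpairs. \emph{SIAM J. Matrix Anal. Appl.} 32, 2011.
\bibitem{KM14} T. G. Kolda, J. R. Mayo. An adaptive shifted power method for computing generalized tensor eigenpairs. \emph{SIAM J. Matrix Anal. Appl.} 35, 2014.
\bibitem{KDS} O. A. Krzysik, H. De Sterck, A. Smith. Asymptotic convergence of restarted Anderson acceleration for certain normal linear systems. arXiv:2312.04776.
\bibitem{Ku} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier} 48, 1998.
\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 2019.
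\bibitem{LZ} G. Lerman, T. Zhang. When windowed Anderson acceleration converges faster. arXiv:2610.30073.
\bibitem{Lim} L.-H. Lim. Singular values and eigenvalues of tensors: a variational approach. \emph{Proc. IEEE CAMSAP}, 2005.
\bibitem{MK} J. W. McIver, A. Komornicki. Structure of transition states in organic reactions. \emph{J. Am. Chem. Soc.} 94, 1972.
\bibitem{MNG} L. Mescheder, S. Nowozin, A. Geiger. The numerics of GANs. \emph{Adv. Neural Inf. Process. Syst.} 30, 2017.
\bibitem{Mi} K. Mishchenko. Regularized Newton method with global $O(1/k^2)$ convergence. \emph{SIAM J. Optim.} 33, 2023.
\bibitem{Ol} V. Oliker. Embedding $S^n$ into $\R^{n+1}$ with given integral Gauss curvature and optimal mass transport on $S^n$. \emph{Adv. Math.} 213, 2007.
\bibitem{PL} T. Pham Dinh, H. A. Le Thi. Convex analysis approach to d.c. programming: theory, algorithms and applications. \emph{Acta Math. Vietnam.} 22, 1997.
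\bibitem{PR} S. Pollock, L. G. Rebholz. Anderson acceleration for contractive and noncontractive operators. \emph{IMA J. Numer. Anal.} 41, 2021.
\bibitem{PS} S. Pollock, R. Shroff. Accelerating the computation of tensor $Z$-eigenvalues. arXiv:2307.11908.
\bibitem{Qi} L. Qi. Eigenvalues of a real supersymmetric tensor. \emph{J. Symbolic Comput.} 40, 2005.
\bibitem{QLD} T. Quartz, J. Liu, H. De Sterck. On the global convergence of Anderson acceleration. arXiv:2612.02735.
\bibitem{Sh} M. Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.
\bibitem{SA} H. Shugart, J. M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423.
\end{thebibliography}

\end{document}
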